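# THE NUMBER OF LOCAL MINIMA OF THE EPANECHNIKOV CROSS-VALIDATION FUNCTION

Claude

*Autonomous unpublished manuscript*

The cross-validation function of a kernel regression estimator is studied for the Epanechnikov kernel and a smooth univariate random design. The regression function is assumed smooth, with nonzero leading bias, and the errors have all moments and a density bounded below by a multiple of a normal density. It is shown that the number of local minima, divided by $n^{4/5}$, has an exponential limit law with an explicit mean. The minima form one short cluster, whose position is asymptotically normal and asymptotically independent of their number.

*Key words and phrases.* Nonparametric regression, cross validation, local minima, level crossings, local limit theorem.

**1. Introduction.** Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of a pair $(X,Y)$ of real random variables, with regression function $m(x)=E[Y|X=x]$. The leave-one-out form of the estimator of Nadaraya (1964) and Watson (1964), evaluated at $X_j$, is

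$$\hat m_j=\sum_{i\ne j}K\Big(\frac{X_i-X_j}{h}\Big)Y_i\Big/\sum_{i\ne j}K\Big(\frac{X_i-X_j}{h}\Big),$$

where $0/0=0$. For a weight function $w$, the cross-validation function is

$$CV(h)=n^{-1}\sum_{j=1}^n(Y_j-\hat m_j)^2w(X_j).$$

Härdle and Marron (1985) proved that the global minimizer of $CV$ is an asymptotically optimal bandwidth. In their application they took the kernel of Epanechnikov (1969),

$$K(u)=\tfrac34(1-u^2)1_{[-1,1]}(u),$$

and located the minimum on a graph of $CV$. Their theorem does not concern other local minima, at which a numerical search may stop. The present paper asks how many local minima this curve has. Only this kernel and a univariate design are considered.

Under the conditions of Section 2, the number is of order $n^{4/5}$, and it obeys no law of large numbers. For a uniform design and homoscedastic normal errors, it is asymptotically

$$\pi^{-1}\times(\text{mean number of observations in the optimal window})\times(\text{a standard exponential variable}).$$

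The reason may be described informally. The kernel has corners at $\pm1$. So $CV'$ jumps whenever $h$ passes a distance $|X_i-X_j|$, by an amount nearly proportional to the product of the two errors. Near its zero, $CV'$ therefore resembles a random walk with a small drift, and each upcrossing of zero is a local minimum. The count should then behave like the total local time of a Brownian motion with drift, which is exponential.

This description is not a proof, because about $n^{8/5}$ steps of the walk matter, and they are all built from the same $n$ errors. The proof uses a local limit theorem for quadratic forms in place of the missing Markov property.

The closest earlier work is that of Hall and Marron (1991), who studied multiple local minima in density estimation by modelling the cross-validation function as a Gaussian process. Here the count itself is treated, and it is governed by the individual jumps, which a Gaussian approximation does not retain. Härdle, Hall and Marron (1988) proved asymptotic normality of the selected regression bandwidth for an equally spaced design and twice differentiable kernels, which excludes the present kernel. Maillard (2021) found Brownian local behaviour in cross validation for Fourier series density estimators. See Savchuk and Hart (2016) for the influence of the kernel on local minima in one-sided cross validation, and Stephenson et al. (2021) for ridge regression.

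Sign changes of sums of independent variables were counted by Chung (1950). The moment calculation below is in the tradition of the Kac–Rice formula and of Darling and Kac (1957).

Section 2 states the limit law, Section 3 describes where the minima lie, and Section 4 gives an example. Sections 5–10 contain the proofs.

**2. The number of local minima.** The following assumptions are made.

(B.1) The bandwidth ranges over $H_n=[n^{\delta-1},n^{-\delta}]$, where $0<\delta<1/5$.

(B.2) The weight $w$ is nonnegative, has bounded variation, and is supported in the interior of a compact interval $I$.

(B.3) $Y=m(X)+\sigma(X)\varepsilon$, and $X$ has a density $f$. On $I$, the functions $m$ and $f$ have three continuous derivatives, $\sigma$ is Lipschitz, and $f$ and $\sigma$ are positive.

(B.4) The error $\varepsilon$ is independent of $X$, with mean 0, variance 1 and finite moments of all orders. It has a density which is bounded below by a positive multiple of some normal density.

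(B.5) $B=\int\beta^2wf>0$, where $\beta=m''+2m'f'/f$.

Put

$$V=\int\sigma^2w,\qquad V_1=\int\sigma^2wf,\qquad U=\int\sigma^4w^2.$$

The usual approximation to the weighted squared error,

$$\frac{3V}{5nh}+\frac{Bh^4}{100},\tag{2.1}$$

is minimized by $h_0=(15V/(Bn))^{1/5}$. Let $N_n$ be the number of strict local minima of $CV$ on $H_n$, and let $\mathcal E$ be exponential with mean 1.

**THEOREM 1.** *Assume* (B.1)–(B.5), *and let $\mu=(E|\varepsilon|)^2V_1/V$. Then*

$$\frac{N_n}{\mu nh_0}\to\mathcal E$$

*in distribution, with convergence of all moments.*

Condition (B.1) is the bandwidth range of Härdle and Marron (1985), and (B.2) admits the indicator weights used in their application.

Condition (B.4) holds for normal, logistic and double exponential errors, and for finite normal mixtures. The lower bound on the density is used only in Lemma 3. The error law affects $\mu$ through $E|\varepsilon|$, although (2.1) depends only on the variance.

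The continuity of the design is important. The theorem does not cover rounded covariates, for which many distances coincide.

**3. The location of the local minima.** Define

$$L(u)=\tfrac34(3u^2-1)1_{[-1,1]}(u),\qquad s^2=\frac{8U}{9V^2}\int(L-K*L)^2.$$

Since $L$ is discontinuous and $K*L$ is continuous, $s>0$. Let $\zeta$ be standard normal and independent of $\mathcal E$. Write $O(n^{-\infty})$ for a quantity smaller than every power of $n^{-1}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-\infty})$.

**THEOREM 2.** *Assume* (B.1)–(B.5).

(i) *For each $\eta>0$, w.o.p., all local minimizers $h,h'$ of $CV$ on $H_n$ satisfy*

$$|h/h_0-1|\le n^{\eta-1/10},\qquad|h'/h-1|\le n^{\eta-1/5},\qquad|CV(h')-CV(h)|\le n^{\eta-6/5}.$$

(ii) *If $\hat h$ is any measurable choice of a local minimizer, then*

$$\Big(\frac{N_n}{\mu nh_0},\ h_0^{-1/2}\big(\hat h/h_0-1\big)\Big)\to(\mathcal E,s\zeta)\quad\text{in distribution}.$$

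(iii) *Restrict $CV$ to a grid in $H_n$ on which $\log h$ has spacing $n^{-a}$, where $1/10<a<1/5$. Then w.o.p. there is no interior local maximum.*

Thus the minima, although numerous, are statistically interchangeable. Suppose that assumptions (A.3)–(A.6) of Härdle and Marron (1985) also hold. By their Section 5 and their (8.5), each of their three distances is almost surely equivalent to (2.1), uniformly on $H_n$. Part (i) and the Borel–Cantelli lemma then show that *every* choice of a local minimizer is asymptotically optimal in their sense.

**4. An example.** Let $X$ be uniform on $[0,1]$, let $\sigma$ be constant and $\varepsilon$ normal, and let $w$ be the indicator of a closed subinterval of $(0,1)$. Then $\mu=2/\pi$. A window of half-width $h_0$ holds $2nh_0$ observations on average, which gives the formula in Section 1.

For $m(x)=x^2$ and $\sigma=0.1$, one finds $h_0=(3/(80n))^{1/5}$, whichever subinterval is used. So the limit law does not depend on the amount of trimming. At $n=10^4$ the asymptotic mean $\mu nh_0$ is about 520, although no claim is made about the accuracy of the approximation at a given $n$. Theorem 2(iii) explains how a graph of $CV$ can nevertheless show a single valley.

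**5. Proof of Theorem 1.** The notation $\xi\prec\xi'$, or $\xi=O_\prec(\xi')$, means that for every $\eta>0$, w.o.p., $|\xi|\le n^\eta\xi'$, simultaneously for all indices and bandwidths involved. The letters $C$ and $c$ denote positive constants.

A subscript $j$ on $m,f,\sigma,w,\beta$ means evaluation at $X_j$. For large $n$ only observations in $I$ affect $CV$, and all sums are restricted to them. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

Write $h=h_0e^t$. For $i\ne j$ put

$$\chi_{ji}=1\{|X_i-X_j|\le h\},\qquad q_{ji}=\big(1-(X_i-X_j)^2/h^2\big)\chi_{ji},$$

and put $\chi_{jj}=q_{jj}=0$. Let $n_j=\sum_i\chi_{ji}$ and $a_j=\sum_iq_{ji}$. For $w_j>0$ define

$$P_{ji}=q_{ji}/a_j,\qquad T_{ji}=2(\chi_{ji}-n_jP_{ji})/a_j,\tag{5.1}$$

and let the other rows of $P$ and $T$ vanish. The right derivative of $q_{ji}$ in $t$ is $2(\chi_{ji}-q_{ji})$, so $T$ is the right derivative of $P$.

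Let $W=\mathrm{diag}(w_j)$, $S=\mathrm{diag}(\sigma_j)$ and $c_n=2h_0/(3V)$. Below, $Y$, $m$ and $\varepsilon$ also denote the vectors of sample values. The normalized right derivative of $CV$ is

$$\Gamma(t)=\frac{nh_0}{3V}\frac{d}{dt}CV(h_0e^t)=c_nY^T(P-\mathrm{Id})^TWTY.$$

With $z=(P-\mathrm{Id})m$ and $y=Tm$, this may be written

$$\Gamma=\gamma+\varepsilon^TA\varepsilon-\mathrm{tr}A+b^T\varepsilon.\tag{5.2}$$

Here $\gamma$ is the conditional mean of $\Gamma$ given the design, $A$ is the symmetric part of $c_nS(P-\mathrm{Id})^TWTS$, and

$$b=c_nS\{(P-\mathrm{Id})^TWy+T^TWz\}.$$

Call $t$ a *breakpoint* if $h=|X_i-X_j|$ for a pair with $w_i+w_j>0$. Almost surely that pair is unique. Put

$$\omega_{ij}=\tfrac12\sigma_i\sigma_j(w_i/f_i+w_j/f_j),\qquad g(t)=\tfrac15(e^{4t}-e^{-t}),\qquad\bar g(t)=e^{4t}+e^{-t},$$

$$\kappa=1/25,\qquad t_n=n^{-1/11},\qquad\tau_0=n^{-11/10},\qquad v=4U/V^2.$$

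For $t<t'$, let $\tau=t'-t$, and let $\Delta$ denote the increment from $t$ to $t'$. The first lemma concerns only the design.

**LEMMA 1.** *The following hold w.o.p., uniformly in $t$ and $t'$.*

(a) *For $h\in H_n$,*

$$\gamma-g\prec(h+(nh)^{-1/2})\bar g,\qquad\|A\|_F+|b|\prec h^{1/2}\bar g.$$

(b) *For $|t|\le t_n$,*

$$2\|A\|_F^2=s^2h_0(1+O(n^{-\kappa})),\qquad\max_{i,l}|A_{il}|\le C/n,\qquad\|A\|+|b|+|\gamma-g|\prec h_0.$$

(c) *For $|t|,|t'|\le t_n$ and $\tau\ge\tau_0$, one has $\max_j\Delta n_j\prec1+nh_0\tau$ and $\sum_{i<j}\Delta\chi_{ij}\le Cn^2h_0\tau$. Also*

$$\sum_{i<j}\omega_{ij}\Delta\chi_{ij}=n^2h_0\tau V_1(1+O(n^{-\kappa})),\qquad\sum_{i<j}\omega_{ij}^2\Delta\chi_{ij}=n^2h_0\tau U(1+O(n^{-\kappa})).$$

*The matrix $\tilde A_{ij}=-\omega_{ij}\Delta\chi_{ij}/(nV)$ satisfies*

$$\|\Delta A-\tilde A\|_F+\|\tilde A\|\le n^{-\kappa}(h_0\tau)^{1/2}.$$

(d) *If in addition $\tau\ge1/(nh_0)$, then $|\Delta\gamma-\Delta g|+|\Delta b|\le n^{-\kappa}(h_0\tau)^{1/2}$.*

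Lemma 1 is proved in Section 6. It implies that, for every $|t''|\le t_n$,

$$2\|\tilde A\|_F^2=vh_0\tau(1+O(n^{-\kappa})),\qquad|\mathrm{tr}(A(t'')\tilde A)|\le Ch_0\tau.\tag{5.3}$$

Moreover, matrices $\tilde A$ belonging to disjoint intervals $(t,t']$ have disjoint supports, and so are orthogonal.

**LEMMA 2.** (a) *For $h\in H_n$, $\Gamma-g\prec(h^{1/2}+(nh)^{-1/2})\bar g$.*

(b) *For $|t|,|t'|\le t_n$, $\Delta\Gamma-\Delta g\prec(h_0\tau)^{1/2}+h_0$.*

(c) *At a breakpoint $|t|\le t_n$ belonging to the pair $\{i,j\}$,*

$$\Gamma(t)-\Gamma(t-)=-\frac2{nV}\{\omega_{ij}\varepsilon_i\varepsilon_j+O_\prec(t_n)\}.$$

(d) *W.o.p., $\Gamma'>0$ at every zero of $\Gamma$ in $[-t_n,t_n]$ which is not a breakpoint.*

Lemma 2 is proved in Section 7. By part (a), for each $\eta>0$, w.o.p. $\Gamma(t)$ has the sign of $t$ whenever $|t|\ge n^\eta h_0^{1/2}$. By (c), $\Gamma(t)\prec n^{-1}$ at every sign change. Part (b) then gives $\tau\prec(h_0\tau)^{1/2}+h_0$ for any two sign changes. Hence

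$$t\prec h_0^{1/2}\quad\text{and}\quad t'-t\prec h_0\qquad\text{for all sign changes }t,t'.\tag{5.4}$$

Call a breakpoint a *peak* if $\Gamma(t-)>0>\Gamma(t)$, and let $M_n$ be the number of peaks. Given the design, $\Gamma(t)$ and $\Gamma(t-)$ at a breakpoint in $[-t_n,t_n]$ are nonconstant polynomials in $\varepsilon$, by Lemma 1(b). So they are almost surely nonzero.

By Lemma 2(d), every downward sign change is a peak. Upward and downward changes alternate, and the first and last are upward. Thus

$$N_n=M_n+1\quad\text{w.o.p.}\tag{5.5}$$

The function $CV$ consists of $O(n^2)$ rational pieces of degree $O(n)$, so $N_n\le Cn^3$ always. Events of probability $O(n^{-\infty})$ may therefore be ignored in computing moments.

The next lemma takes the place of the Markov property. Let $\varphi$ and $\varphi_k$ be the standard normal densities on $\mathbb R$ and $\mathbb R^k$.

**LEMMA 3.** *Fix $k\ge1$ and $\lambda>0$. Let $\varepsilon$ be a vector of at most $n$ independent errors as in* (B.4). *For $r\le k$ let $Q_r=\varepsilon^TA_r\varepsilon-\mathrm{tr}A_r+b_r^T\varepsilon$, where the $A_r$ are symmetric and*

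$$\|A_r\|\le n^{-\lambda},\qquad|2\,\mathrm{tr}(A_rA_{r'})-1_{\{r=r'\}}|\le n^{-\lambda}.\tag{5.6}$$

*For large $n$ there is a function $0\le p\le C$ such that, for all Borel sets $F$,*

$$\Pr(Q\in F)=\int_Fp+O(n^{-\infty}).$$

*If also $|b_r|\le n^{-\lambda}$ and $\sum_i(A_r)_{ii}^2\le n^{-2\lambda}$, then*

$$\sup|p-\varphi_k|\le Cn^{-\lambda/(k+4)}.$$

*The bounds depend only on $k$, $\lambda$ and the error law.*

Lemma 3 is proved in Section 8. Its first part prevents the peaks from accumulating too densely.

**LEMMA 4.** *The number $M(J)$ of peaks in an interval $J\subset[-t_n,t_n]$ satisfies*

$$M(J)\prec n^{7/10}+(n^2h_0|J|)^{1/2}.$$

Lemma 4 is proved in Section 9. Together with (5.4), it gives $M_n\prec nh_0$.

Now let $\hat t=\log(\hat h/h_0)$, for any local minimizer $\hat h$. Fix $k\ge1$ and a bounded Lipschitz function $\psi\ge0$. It will be shown that

$$E\Big[\Big(\frac{N_n}{\mu nh_0}\Big)^k\psi(\hat t/h_0^{1/2})\Big]\to k!\,E\psi(s\zeta).\tag{5.7}$$

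The exponential law is determined by its moments, so the case $\psi=1$ gives Theorem 1.

Take $\eta>0$ small, depending on $k$. For breakpoints $t_1<\dots<t_k$, put

$$x_1=t_1,\quad s_1^2=s^2h_0,\qquad x_r=t_r-t_{r-1},\quad s_r^2=vh_0x_r\quad(r\ge2).$$

Let $\mathcal T$ be the set of such tuples with

$$|x_1|\le n^\eta h_0^{1/2},\qquad n^{-\eta}h_0\le x_r\le n^\eta h_0\quad(r\ge2).$$

By Lemma 4, the number of $k$-tuples of peaks with two entries within $n^{-\eta}h_0$ of each other is $O_\prec((nh_0)^kn^{-\eta/2})$. By (5.4), w.o.p. every other $k$-tuple of peaks belongs to $\mathcal T$ after ordering, and has $t_1-\hat t\prec h_0$. In view of (5.5), it is enough to prove that, uniformly over the designs satisfying Lemma 1,

$$\sum_{\mathcal T}\psi(t_1/h_0^{1/2})\Pr(t_1,\dots,t_k\text{ are peaks}\mid X_1,\dots,X_n)=(\mu nh_0)^k\{E\psi(s\zeta)+o(1)\}.\tag{5.8}$$

Fix such a design and a tuple in $\mathcal T$. Let $\{i_r,j_r\}$ be the pair belonging to $t_r$, and write $\omega_r=\omega_{i_rj_r}$. Put

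$$G_1=\Gamma(t_1),\qquad G_r=\Gamma(t_r)-\Gamma(t_{r-1})\quad(r\ge2).$$

Apply Lemma 1(b)–(d) and (5.3), noting that $g(t)=t+O(t^2)$ and $g'(t)=1+O(|t|)$. Up to additive constants of size $O(n^{-\kappa})$, the variables $(G_r-x_r)/s_r$ have the form in Lemma 3. All its hypotheses hold with $O(n^{-\kappa})$ in place of $n^{-\lambda}$.

Next condition on the errors $\varepsilon_{i_r},\varepsilon_{j_r}$, $r\le k$, which may be assumed to be at most $n^\eta$ in absolute value. This deletes at most $2k$ rows and columns from matrices of operator norm $O(n^{-\kappa})$. It changes the linear and constant terms by $O(n^{2\eta-\kappa})$. So Lemma 3 applies to the remaining errors, with $\lambda=\kappa/2$.

By Lemma 2(c), apart from probability $O(n^{-\infty})$, the event that all the $t_r$ are peaks lies between the two events

$$\{-\ell_r^\pm<\Gamma(t_r)<0\text{ for all }r\},\qquad\ell_r^\pm=\frac2{nV}\big(\omega_r\varepsilon_{i_r}\varepsilon_{j_r}\pm n^{-\kappa}\big)_+.$$

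The map from $(\Gamma(t_r))$ to $(G_r)$ has determinant one. Each event therefore requires $(G_r)$ to lie in a set of volume $\prod_r\ell_r^\pm$. On this set $|G_r|/s_r\le Cn^{3\eta-4/5}$. With $\kappa'=\kappa/(2k+8)$, Lemma 3 gives the conditional probabilities

$$\prod_r\frac{\ell_r^\pm}{s_r}\Big\{\prod_r\varphi(x_r/s_r)+O(n^{-\kappa'})\Big\}+O(n^{-\infty}).\tag{5.9}$$

Suppose first that the $2k$ indices are distinct. Since the errors have mean zero,

$$\nu=E(\varepsilon_1\varepsilon_2)_+=\tfrac12(E|\varepsilon|)^2.$$

Averaging (5.9) shows that the probability in (5.8) equals

$$\prod_r\frac{2\nu\omega_r}{nV}\frac{\varphi(x_r/s_r)}{s_r}+O\Big(n^{-\kappa'}\prod_r(ns_r)^{-1}\Big).\tag{5.10}$$

The bound on the number of breakpoints in Lemma 1(c), applied to dyadic ranges of the $x_r$, gives

$$\sum_{\mathcal T}\prod_r(ns_r)^{-1}\le C(nh_0)^kn^{k\eta}.$$

So the error terms in (5.10) sum to $o((nh_0)^k)$ when $k\eta<\kappa'$.

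If an index is repeated, both the probability and the main term of (5.10) are $O(\prod_r(ns_r)^{-1})$. Given its predecessors, the number of choices of $t_r$ which repeat an index is $O_\prec(n^{1+\eta}h_0^2)$, by the bound on $\Delta n_j$. This is smaller by a factor $n$ than the bound on all choices. Such tuples contribute $O((nh_0)^kn^{-1+C\eta})$, which is negligible.

It remains to sum the main term. Place mass $2\nu\omega_{ij}/(nV)$ at each breakpoint. By Lemma 1(c), every subinterval of $[-t_n,t_n]$ of length $\tau\ge\tau_0$ receives mass

$$\mu nh_0\tau(1+O(n^{-\kappa})).$$

Over the ranges defining $\mathcal T$, each function $\varphi(x_r/s_r)/s_r$ varies by a factor $1+o(1)$ on intervals of length $2\tau_0$. The sums over $t_k,\dots,t_1$ may therefore be replaced in turn by integrals. Since

$$\int_0^\infty(2\pi vh_0x)^{-1/2}\exp\Big(-\frac{x}{2vh_0}\Big)dx=1,$$

each of the first $k-1$ sums is $\mu nh_0(1+o(1))$, uniformly in the preceding breakpoints. The last is $\mu nh_0\{E\psi(s\zeta)+o(1)\}$. This proves (5.8), and with it (5.7) and Theorem 1. ∎

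**6. Proof of Lemma 1.** Bernstein's inequality and a union bound over a grid show that the number of observations in an interval $J\subset I$ differs from its mean by $O_\prec(1+(n|J|)^{1/2})$. A function of bounded variation is a signed mixture of indicators of intervals. Hence, simultaneously for all $J$ and all $F$ vanishing outside $J$,

$$\sum_iF(X_i)-n\int Ff\prec\mathrm{TV}(F)\{1+(n|J|)^{1/2}\},\tag{6.1}$$

where TV is total variation on the line. The same bound holds if one observation is omitted.

It follows that $a_j$ and $n_j$ are of order $nh$ when $w_j>0$, and that intervals of length $h$ in $I$ hold at most $Cnh$ observations. Bounding row and column sums gives

$$|P_{ji}|+|T_{ji}|\le\frac{C\chi_{ji}}{nh},\qquad\|P\|+\|T\|\le C,\qquad\|P\|_F+\|T\|_F\le Ch^{-1/2}.\tag{6.2}$$

*Part* (a). For fixed $j$ with $w_j>0$, define

$$(u_1,\dots,u_6)=\frac1{nh}\sum_i\Big(q_{ji},\ \chi_{ji},\ q_{ji}\frac{m_i-m_j}{h^2},\ \chi_{ji}\frac{m_i-m_j}{h^2},\ q_{ji}\sigma_i^2,\ q_{ji}^2\sigma_i^2\Big).$$

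By (5.1),

$$z_j=h^2\frac{u_3}{u_1},\qquad y_j=2h^2\frac{u_1u_4-u_2u_3}{u_1^2},\qquad\sum_iP_{ji}T_{ji}\sigma_i^2=\frac2{nh}\frac{u_1u_5-u_2u_6}{u_1^3}.\tag{6.3}$$

Put $\rho=h+(nh)^{-1/2}$ and $R=h^4+(nh)^{-1}$, so that $nh_0R$ is of order $\bar g$. Taylor expansion and (6.1) show that $(u_1,\dots,u_6)$ is approximated by

$$f_j\big(\tfrac43,\ 2,\ \tfrac2{15}\beta_j,\ \tfrac13\beta_j,\ \tfrac43\sigma_j^2,\ \tfrac{16}{15}\sigma_j^2\big).$$

The error is $O_\prec(h+h^{-1}(nh)^{-1/2})$ in the third and fourth coordinates, and $O_\prec(\rho)$ in the others. Thus

$$z_j=\frac{h^2\beta_j}{10}+O_\prec(\rho R^{1/2}),\qquad y_j=\frac{h^2\beta_j}5+O_\prec(\rho R^{1/2}),\qquad\sum_iP_{ji}T_{ji}\sigma_i^2=-\frac{3\sigma_j^2}{10nhf_j}+O_\prec(\rho R).\tag{6.4}$$

Since $T_{jj}=0$,

$$\gamma=c_n\sum_jw_j\Big(z_jy_j+\sum_iP_{ji}T_{ji}\sigma_i^2\Big).\tag{6.5}$$

Insert (6.4) and apply (6.1) to the sum over $j$. The result is

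$$\gamma=nc_n\Big\{\frac{Bh^4}{50}-\frac{3V}{10nh}+O_\prec(\rho R)\Big\}=g+O_\prec(\rho\bar g).$$

By (6.2) and (6.4), $\|A\|_F\le Ch_0h^{-1/2}$ and $|b|\prec h_0(nR)^{1/2}$. Both bounds are at most $Ch^{1/2}\bar g$.

*Part* (b). From now on $h=h_0(1+O(t_n))$. Then $(nh)^{-1/2}$ is of order $h_0^2$, and $\rho$ is of order $h_0$. The bounds on $\max|A_{il}|$, $\|A\|$ and $\gamma-g$ follow from (6.2) and part (a). For $i\ne j$ and $w_j>0$,

$$nhf_jP_{ji}=K\Big(\frac{X_i-X_j}h\Big)+O_\prec(h_0)\chi_{ji},\qquad nhf_jT_{ji}=L\Big(\frac{X_i-X_j}h\Big)+O_\prec(h_0)\chi_{ji}.$$

Let $o_i$ be the oscillation of $w$ on $[X_i-2h,X_i+2h]$. Bounded variation gives $\sum_io_i\le Cnh_0$. Applying (6.1) to $\sum_jw_jP_{ji}T_{jl}$ yields, for $i\ne l$,

$$A_{il}=\frac{2e^{-t}}{3Vn}\Big\{\frac{\sigma_i^2w_i}{f_i}(K*L-L)\Big(\frac{X_l-X_i}h\Big)+O_\prec(h_0+o_i)\Big\}.$$

Also $A_{il}=0$ if $|X_i-X_l|>2h$. The error terms and the diagonal together have Frobenius norm $O_\prec(h_0)$. Square the main term and apply (6.1), first over $l$ and then over $i$. This gives the stated value of $\|A\|_F^2$.

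Because $\int K=1$ and $\int L=0$, the same argument and (6.4) show that both $(P^TWy-Wy)_i$ and $(T^TWz)_i$ are $O_\prec(h_0^2(h_0+o_i))$. Hence $|b|\prec h_0^3(nh_0)^{1/2}$, which is of order $h_0$.

*Part* (c). The bound on $\Delta n_j$ follows from (6.1). For $l=1,2$, the mean of $\sum_{i<j}\omega_{ij}^l\Delta\chi_{ij}$ is

$$n^2h_0\tau\Big\{\int(\sigma^2w/f)^lf^2+O(t_n)\Big\},$$

because $\int|w(x+u)-w(x)|dx\le|u|\mathrm{TV}(w)$. The integral is $V_1$ for $l=1$ and $U$ for $l=2$. The mean of $\sum_{i<j}\Delta\chi_{ij}$ is $O(n^2h_0\tau)$.

Reveal the $X_i$ one at a time. For each of these three sums, the martingale differences have $L^p$ norm at most $C_p(1+nh_0\tau)$, by the moments of the binomial distribution. Burkholder's inequality bounds the deviation from the mean by $O_\prec(n^{1/2}(1+nh_0\tau))$. For $\tau\ge\tau_0$ this is $O_\prec(n^{-1/5})$ times $n^2h_0\tau$. The sums are monotone in $t$ and $t'$, so a union bound over a grid of mesh $n^{-3}$ gives uniformity.

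Next, $0\le\Delta q_{ji}\le C\tau\chi_{ji}(t')$, and so $|\Delta P_{ji}|\le C\tau\chi_{ji}(t')/(nh_0)$. By (5.1), $\Delta T=T_1+T_2$, where in the rows with $w_j>0$

$$(T_1)_{ji}=\frac{2\Delta\chi_{ji}}{a_j(t')},\qquad|(T_2)_{ji}|\le C\Big(\tau+\frac{\Delta n_j}{nh_0}\Big)\frac{\chi_{ji}(t')}{nh_0}.\tag{6.6}$$

The increment of $(P-\mathrm{Id})^TWT$ is

$$-WT_1+P(t')^TWT_1+(P(t')-\mathrm{Id})^TWT_2+(\Delta P)^TWT(t).\tag{6.7}$$

Column $i$ of the second matrix has at most $Cnh_0$ nonzero entries, each bounded by $C\Delta n_i/(nh_0)^2$. Also

$$\sum_j(\Delta n_j)^2\prec n^2h_0\tau(1+nh_0\tau).$$

These facts, (6.2) and (6.6) show that each of the last three matrices in (6.7) has squared Frobenius norm

$$O_\prec\big(h_0^{-1}\tau\{\tau+(nh_0)^{-1}\}\big).$$

Since $a_j=\frac43nh_0f_j(1+O(t_n))$, the first matrix contributes $\tilde A_{ij}(1+O(t_n))$ to $\Delta A_{ij}$. Therefore

$$\|\Delta A-\tilde A\|_F\prec(h_0\tau)^{1/2}t_n^{1/2}.$$

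Finally, by row sums,

$$\|\tilde A\|\le\frac Cn\max_j\Delta n_j\prec(h_0\tau)^{1/2}\{(n^2h_0\tau)^{-1/2}+(h_0\tau)^{1/2}\}.$$

As $t_n^{1/2}=n^{-1/22}$ and $n^2h_0\tau\ge cn^{7/10}$, part (c) follows.

*Part* (d). The main step is

$$\Delta u_l\prec h_0\tau^{1/2},\qquad l=1,\dots,6.\tag{6.8}$$

First replace each sum defining $u_l$ by its integral against $nf$. These integrals are Lipschitz in $t$, with constant $Ch_0$. For $l=3,4$, this is seen by putting $F(u)=\{m(X_j+u)-m_j\}f(X_j+u)$. By (B.3), $F(u)+F(-u)-f_j\beta_ju^2$ is $O(|u|^3)$ and has derivative $O(u^2)$. For the other $l$ it follows from the Lipschitz continuity of $f$ and $\sigma$.

Now apply (6.1) to the increment of each summand, including its normalizing factor. This increment is the sum of two pieces:

- The first lives on an interval of length $Ch_0$ and has variation at most $C\tau/(nh_0^2)$. It contributes $O_\prec(h_0\tau)$.
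- The second occurs only for $l=2,4$. It lives on two intervals of length at most $Ch_0\tau$ and has variation at most $C/(nh_0^2)$. It contributes $O_\prec(h_0\tau^{1/2})$, since $nh_0\tau\ge1$.

This proves (6.8).

In (6.3) and (6.5), $\gamma$ is a combination of $h^4$ and $(nh)^{-1}$. The coefficients are averages of smooth functions of the $u_l$, and they lie within $O_\prec(h_0)$ of their limits. Thus (6.8) gives $\Delta\gamma-\Delta g\prec h_0\tau^{1/2}$.

It also gives $|\Delta y_j|+|\Delta z_j|\prec h_0^2(\tau+h_0\tau^{1/2})$. Row and column sums, with (6.6), give $\|\Delta P\|+\|\Delta T\|\prec\tau$. Consequently

$$|\Delta b|\prec n^{1/2}h_0^3(\tau+h_0\tau^{1/2})\le C(h_0\tau)^{1/2}(\tau^{1/2}+h_0).$$

Part (d) follows. ∎

**7. Proof of Lemma 2.** By Theorem 2 of Whittle (1960), for every $p\ge2$, every symmetric matrix $A$ and every vector $b$,

$$\big(E|\varepsilon^TA\varepsilon-\mathrm{tr}A+b^T\varepsilon|^p\big)^{1/p}\le C_p(\|A\|_F+|b|).\tag{7.1}$$

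Given the design, apply (7.1) on a grid of polynomial size which includes both one-sided limits at every breakpoint. W.o.p. the forms used below have derivatives bounded by a power of $n$ between breakpoints. The resulting bounds are therefore uniform in $t$ and $t'$.

Part (a) now follows from Lemma 1(a). For $\tau\ge1/(nh_0)$, part (b) follows from Lemma 1(c) and (d). For smaller $\tau$, compare $t$ and $t'$ with a third point at a distance between $h_0$ and $2h_0$ from both.

For (c), note that $P$ is continuous in $t$. By (5.1), the jump of $\Gamma$ is

$$c_n\frac{2w_j}{a_j}(\hat m_j-Y_j)(Y_i-\hat m_j)$$

plus the same expression with $i$ and $j$ interchanged. A term with zero weight is omitted. By (6.2), (6.4) and (7.1), $\hat m_j-m_j\prec h_0^2$. Also $m_i-m_j=O(h_0)$ and $\max_i|\varepsilon_i|\prec1$. Substituting $a_j=\frac43nh_0f_j(1+O(t_n))$ gives (c).

For (d), differentiate (5.1) between breakpoints, using $da_j/dt=2(n_j-a_j)$. This gives $dT/dt=(D-4\,\mathrm{Id})T$, where $D$ is diagonal with $D_{jj}=6-4n_j/a_j\prec h_0$ when $w_j>0$. Hence

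$$\Gamma'=c_n|W^{1/2}TY|^2-4\Gamma+c_nY^T(P-\mathrm{Id})^TWDTY.$$

The matrix $D$ depends only on the design. So (6.2), (6.4) and (7.1) show that the last term is $O_\prec(h_0)$. The first term is at least

$$c_ny^TWy+2c_ny^TWTS\varepsilon=\tfrac25+O(t_n)+O_\prec(h_0^{1/2}).$$

Thus $\Gamma'>0$ wherever $\Gamma=0$. ∎

**8. Proof of Lemma 3.** The proof combines the familiar device of splitting off a smooth component with Lindeberg's replacement method; see Rotar' (1979) for the latter in the setting of multilinear forms.

By (B.4), one may write

$$\varepsilon_i=\xi_iZ_i+(1-\xi_i)Z_i',$$

with all variables on the right independent. Here $\xi_i$ is Bernoulli with a fixed parameter $\alpha>0$, and $Z_i$ has a fixed nondegenerate normal law. Consider the $k\times k$ matrix

$$F_{rr'}=\sum_{i,l}\xi_i\xi_l(A_r)_{il}(A_{r'})_{il}.$$

Its mean is $\alpha^2(\mathrm{tr}A_rA_{r'})_{r,r'}$ plus a nonnegative definite matrix. Changing $\xi_i$ alters $F_{rr'}$ by at most $2n^{-\lambda}$ times the length of row $i$ of $A_{r'}$. The squares of these bounds sum to $O(n^{-2\lambda})$. By the bounded differences inequality (McDiarmid, 1989), the event $\Omega$ that the least eigenvalue of $(F_{rr'})$ is at least $\alpha^2/4$ has probability $1-O(n^{-\infty})$.

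Condition on the $\xi_i$, within $\Omega$, and on the $Z_i'$. For $\theta\in\mathbb R^k$, $\theta^TQ$ is then a quadratic polynomial in independent standard normal variables. The eigenvalues $d_i$ of its quadratic part satisfy

$$\sum_id_i^2\ge c|\theta|^2,\qquad\max_i|d_i|\le Cn^{-\lambda}|\theta|.$$

Whatever its linear part, the modulus of its characteristic function at 1 is at most

$$\prod_i(1+4d_i^2)^{-1/4}\le(1+Cn^{-2\lambda}|\theta|^2)^{-cn^{2\lambda}}\le C(1+|\theta|)^{-k-1}.\tag{8.1}$$

The first inequality uses the concavity of the logarithm. The second holds for large $n$, because $(1+x/u)^{-u}$ decreases in $u$. By Fourier inversion, the measure $\Pr(Q\in\cdot\,,\Omega)$ has a density $p\le C$. This proves the first assertion.

Under the additional hypotheses, removing the linear and diagonal terms changes $\theta^TQ$ by $O(n^{-\lambda}|\theta|)$ in $L^2$. What remains is $\varepsilon^TA^\circ\varepsilon$, where $A^\circ$ has zero diagonal and

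$$\|A^\circ\|\le Cn^{-\lambda}|\theta|,\qquad2\|A^\circ\|_F^2=|\theta|^2(1+O(n^{-\lambda})).$$

This form is affine in each $\varepsilon_i$. The third absolute moment of the slope is at most a constant times the cubed length of row $i$ of $A^\circ$.

Replace the errors one at a time by standard normal variables. Since two moments agree, the characteristic function changes in total by at most $C\|A^\circ\|\|A^\circ\|_F^2$. After diagonalization the form is $\sum_id_i^\circ(\zeta_i^2-1)$, with independent standard normal $\zeta_i$. Replacing each $\zeta_i^2-1$ by $2^{1/2}\zeta_i$ costs the same amount. Thus

$$\big|E\exp(\mathrm i\theta^TQ)-\exp(-|\theta|^2/2)\big|\le Cn^{-\lambda}(1+|\theta|)^3.$$

Use this bound for $|\theta|\le n^{\lambda/(k+4)}$, and (8.1) for larger $|\theta|$. Fourier inversion gives the second assertion. ∎

**9. Proof of Lemma 4.** It is enough to treat one deterministic interval with $|J|\ge\tau_0$. Indeed, every interval is covered by boundedly many members of a dyadic family of polynomial size, each of length comparable to $\max(|J|,\tau_0)$.

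Fix $\eta>0$ and $k\ge1$, and condition on a design satisfying Lemma 1. Put $x=(n^2h_0|J|)^{1/2}$. Let $Z$ count the tuples $t_0<\dots<t_k$ of peaks in $J$ whose successive gaps are at least $\tau_0$.

By Lemma 2(c), w.o.p. each such tuple satisfies

$$|\Gamma(t_r)-\Gamma(t_{r-1})|\le n^{\eta-1},\qquad r=1,\dots,k.\tag{9.1}$$

For any fixed tuple of breakpoints with such gaps, divide the $r$th increment by $\{vh_0(t_r-t_{r-1})\}^{1/2}$. By Lemma 1(c) and (5.3), condition (5.6) holds with $\lambda=\kappa/2$. The first part of Lemma 3 is unaffected by linear terms or shifts. It bounds the probability of (9.1) by

$$C\prod_{r=1}^kn^\eta\{n^2h_0(t_r-t_{r-1})\}^{-1/2}+O(n^{-\infty}).$$

By Lemma 1(c) and a dyadic decomposition of the gap, summing the $r$th factor over $t_r$ gives at most $Cn^\eta x$. There are at most $n^2$ choices of $t_0$. Hence $EZ\le Cn^2(n^\eta x)^k$.

An interval of length $\tau_0$ contains at most $Cn^{7/10}$ breakpoints. Suppose that $M(J)>n^{2\eta}(n^{7/10}+x)$. Split the ordered peaks into $2k+2$ consecutive groups of nearly equal size, and choose one peak from every second group. For large $n$ all the gaps exceed $\tau_0$, so $Z\ge c(n^{2\eta}x)^k$.

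By Markov's inequality, this has probability at most $Cn^{2-k\eta}$. Since $k$ is arbitrary, the lemma follows. ∎

**10. Proof of Theorem 2.** The first two bounds in (i) are (5.4). Between two local minimizers, Lemma 2(b) and (5.4) give $\Gamma\prec h_0$. Therefore

$$CV(h')-CV(h)=\frac{3V}{nh_0}\int_t^{t'}\Gamma\prec h_0/n,$$

which is the third bound.

For (ii), recall that $\Gamma(\hat t)\prec n^{-1}$ and $\hat t\prec h_0^{1/2}$. Lemma 2(b) gives

$$\hat t=-\Gamma(0)+O_\prec(h_0^{3/4}).$$

By Lemma 1(b) and Lemma 3 with $k=1$, $h_0^{-1/2}\Gamma(0)$ converges in distribution to $s\zeta$. So (5.7) also holds for $k=0$.

For each bounded Lipschitz $\psi\ge0$, the method of moments now applies to the law of $N_n/(\mu nh_0)$ weighted by $\psi(\hat t/h_0^{1/2})$. These measures converge weakly to $E\psi(s\zeta)$ times the law of $\mathcal E$. This is joint convergence with independent limits. Since $\hat h/h_0-1=\hat t+O_\prec(h_0)$, part (ii) follows.

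For (iii), put $\tau=n^{-a}$. An interior local maximum at a grid point $t$ would require

$$\int_{t-\tau}^t\Gamma\ge0\ge\int_t^{t+\tau}\Gamma.$$

W.o.p., $\Gamma$ has the sign of its argument outside $[-t_n/2,t_n/2]$. Since $\tau=o(t_n)$, both cells must lie in $[-t_n,t_n]$. But $\tau/h_0$ grows as a power of $n$, so Lemma 2(b) gives $\Gamma(u+\tau)>\Gamma(u)$ throughout the first cell. The second integral then exceeds the first, which is a contradiction. ∎
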